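# The price of exploration in subgroup fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential decisions for $K$ overlapping groups when feedback is costly or one-sided. Each group $g$, of size $T(g)$, should be served nearly as well as by its best predictor, and there are $N$ predictors in total. Blum and Lykouris asked whether regret of order $T(g)^{2/3}$ is attainable without enumerating the intersections of the groups, and what the optimal guarantee is under apple tasting feedback. We answer both questions. In $O(N)$ time per round, we guarantee all groups simultaneously regret $O(K^{1/9}T(g)^{2/3}\log^{1/3}N)$ in the pay-for-feedback model and $O(K^{1/4}\sqrt{T(g)\log N})$ in the apple tasting model. Both guarantees are optimal up to universal constants, including the factors $K^{1/9}$ and $K^{1/4}$. More generally, for every pattern of overlaps, a convex program describes which combinations of group regrets are achievable. The description is tight up to a logarithmic factor, and up to a constant when all groups have the same number $M\ge K$ of predictors.

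## 1 Introduction

A lender discovers whether an applicant repays only by granting the loan. To learn which rule suits a small community, the lender must therefore make some doubtful decisions on its members. The same people belong to other, larger communities, and these bear the cost of the experiments too.

Blum and Lykouris [BL20] proposed that a learner should compete, on each of many overlapping groups, with the best rule for that group. With full feedback, they showed that sleeping experts give regret $O(\sqrt{T(g)\log N})$, so protecting one more group is almost free. With limited feedback, they gave three incomparable guarantees. The first is exponential in the number of groups, the second depends on the size $T$ of the entire population, and the third has exponent $3/4$ on the group size. They left the optimal guarantee open.

In this paper we determine it. The main phenomenon is that a large group pays for the exploration of all the small groups that it meets. This cost is unavoidable, but it can be held to a small power of the number of groups.

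### 1.1 Our contribution

Our algorithms assign an exploration budget to every individual and a learning rate to every group. Letting the smallest group of each individual set the budget gives our main result.

**Informal Theorem (Theorems 2 and 3).** Efficient algorithms attain the bounds in the last two rows below, for all groups at once, with high probability and against adaptive adversaries. Not knowing the group sizes costs at most a $\log\log T(g)$ factor.

| Result | Feedback | Regret of group $g$ |
|---|---|---|
| [BL20], first reduction | either model | $2^{K/3}\,T(g)^{2/3}\sqrt{\log N}$ |
| [BL20], second reduction | either model | $T^{1/6}\,T(g)^{1/2}\sqrt{\log N}$ |
| [BL20], third reduction | either model | $K\,T(g)^{3/4}\sqrt{\log N}$ |
| Implied by [NM24] | apple tasting | $\sqrt{T\log N}$ |
| **This paper** | pay-for-feedback | $K^{1/9}\,T(g)^{2/3}\log^{1/3}N$ |
| **This paper** | apple tasting | $K^{1/4}\sqrt{T(g)\log N}$ |

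A designer may prefer another compromise between the groups. For example, the bounds that depend on $T$ favor the largest groups. We describe all the available compromises.

**Informal Theorem (Theorem 4).** For every sequence of group memberships, the achievable vectors of group regrets are those satisfying an explicit system of convex inequalities. With $M$ predictors per group, the slack is $O(\sqrt{\log N/\log M})$.

The powers of $K$ in the table are therefore properties of the problem, as our last result makes precise.

**Informal Theorem (Theorem 5).** Let $0<\alpha\le1/3$ for pay-for-feedback, or $0<\alpha\le1/2$ for apple tasting. The best simultaneous guarantee of the form $D\cdot T(g)^{1-\alpha}$ has $D=\Theta(K^{\alpha^2}\log^\alpha N)$.

### 1.2 Related work

Sleeping experts originate with Blum [Blu97] and Freund et al. [FSSW97]. After [BL20], Acharya et al. [AAK+24] and Deng et al. [DHL24] developed oracle-efficient algorithms for subgroup regret. The former also treat pay-for-feedback, where they inherit the rate $T^{1/6}T(g)^{1/2}$. Ling and Ziani [LZ26] study stochastic bandits with intersecting groups, and their guarantee comes from learning each intersection separately. Brodkey et al. [BTR26] use group-specific learning rates for pairwise comparisons. They obtain a logarithmic dependence on $K$ in a model where exploration is not charged to the groups.

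Apple tasting is due to Helmbold et al. [HLL00]. For one group, Raman et al. [RSRT24] give regret $O(\sqrt{T\log N})$, and label-efficient prediction [CLS05] gives the corresponding pay-for-feedback rate. Nguyen and Mehta [NM24] treat bandits with sleeping experts, with bounds in terms of the whole horizon.

Our algorithms are built from known components: Prod with several learning rates [BM07, GSvE14], importance-weighted queries [CLS05], and implicit exploration [KNVM14, Neu15]. What we add is the allocation of exploration among groups and the proof that it is optimal.

Two earlier ideas inform the lower bounds. Daniely et al. [DGS15] showed that, with bandit feedback, low regret on many short intervals conflicts with low overall regret, and [NM24] prove a related result for sleeping arms. Our worst-case instance is of this kind. Lattimore [Lat15] characterized the achievable regrets against the individual arms of a stochastic bandit, using gaps proportional to the regret targets. Theorem 4 is an analogue for arbitrary overlapping sets of rounds, and it borrows that choice of gaps. The division of exploration costs among groups has also been studied in stochastic models [RSWW18, BF21, BG25].

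## 2 Basic model

**Groups and experts.** There is a set $\mathcal G$ of $K$ nonempty groups. Group $g$ has its own finite, nonempty class of experts $\mathcal F(g)$, and $N=\sum_g|\mathcal F(g)|$. A guarantee for the whole population is obtained by counting it as one of the groups. Individual $t\in\{1,\dots,T\}$ belongs to a nonempty set $\mathcal G_t\subseteq\mathcal G$, which the learner sees before acting. We write $t\in g$ for $g\in\mathcal G_t$, and $T(g)$ for the number of such rounds.

An adversary chooses the data of round $t$ knowing the past, but not the learner's random choices in round $t$. As in [BL20], the sizes $T(g)$ are known in advance. Theorem 3 removes this assumption.

**Pay-for-feedback.** Each expert $f$ of a group in $\mathcal G_t$ has a loss $\ell_{t,f}\in[0,1]$. The learner may follow one of these experts, incurring its loss and observing nothing. Alternatively she may *query*, incurring loss $1$ and observing all the losses.

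**Apple tasting.** Rejecting and accepting have losses $\ell_t(0),\ell_t(1)\in[0,1]$. Each expert of a group in $\mathcal G_t$ announces a prediction $\hat y_{t,f}\in\{0,1\}$ and has loss $\ell_{t,f}=\ell_t(\hat y_{t,f})$. The learner chooses $a_t\in\{0,1\}$, incurs $\ell_t(a_t)$, and observes the losses only if $a_t=1$. Our lower bounds use only the zero-one loss on a binary label.

**Subgroup regret.** Writing $\hat\ell_t$ for the learner's realized loss,
$$\mathrm{Reg}(g)=\max_{f\in\mathcal F(g)}\sum_{t\in g}(\hat\ell_t-\ell_{t,f}).$$

**Common notation.** Logarithms are natural unless marked otherwise, and $x_+=\max(x,0)$. To treat the models together, set
$$\psi(x)=\frac1{1+x},\quad\alpha^\star=\frac13\quad\text{(pay-for-feedback)};\qquad\psi(x)=(1-x)_+,\quad\alpha^\star=\frac12\quad\text{(apple tasting)}.$$
In both cases $\psi:[0,\infty)\to[0,1]$ is convex and nonincreasing.

## 3 Subgroup regret via exploration budgets

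We first analyze sleeping experts under arbitrary budgets, and then choose the budgets.

### 3.1 Sleeping experts on a budget

**Specialists.** A specialist $i$ copies one expert and is *present* in some of the rounds where that expert is available. It has a prior $\pi_i>0$, with $\sum_i\pi_i\le1$, a threshold $\theta_i>0$, and a learning rate $\eta_i=\theta_i/2$. Its weight starts at $w_{1,i}=\pi_i$. Round $t$ has a *budget* $q_t\ge0$. The budget and the finite set of present specialists are fixed before the learner acts.

Each algorithm declares some present specialists *awake*, and lets $p_t$ be the distribution on them with $p_{t,i}\propto\eta_iw_{t,i}$. Only awake specialists are updated. If none is awake, the learner follows any available expert.

**Algorithm for pay-for-feedback.** A present specialist is awake if $\theta_i\le q_t\le1$. The learner queries with probability $q_t$ and otherwise follows a specialist drawn from $p_t$. After a query she sets
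$$w_{t+1,i}=w_{t,i}\Big(1+\frac{\eta_ir_{t,i}}{q_t}\Big),\qquad r_{t,i}=\sum_jp_{t,j}\ell_{t,j}-\ell_{t,i}.$$

**Algorithm for apple tasting.** A present specialist is awake if $\eta_i\le q_t\le1/8$. The learner follows a specialist drawn from $p_t$. Let $P_t(a)$ be the resulting probability of action $a$, and define
$$b_t(0)=\tfrac12,\qquad b_t(1)=\tfrac12\big(1+\ell_t(1)-\ell_t(0)\big)\in[0,1].$$
She knows $b_t(a_t)$ whichever action she takes, and she sets
$$w_{t+1,i}=w_{t,i}\exp\Big(\eta_i\big(b_t(a_t)-\tilde b_{t,i}-8q_t\big)\Big),\qquad\tilde b_{t,i}=\frac{b_t(a_t)\mathbf 1\{\hat y_{t,i}=a_t\}}{P_t(a_t)+q_t}.$$

**Theorem 1.** *In either model, for every $\delta\in(0,1)$, with probability at least $1-\delta$ every specialist $i$ satisfies*
$$\sum_{t:\,i\text{ present}}(\hat\ell_t-\ell_{t,i})\le\frac8{\theta_i}\log\frac2{\pi_i\delta}+16\sum_{t:\,i\text{ present}}\big(q_t+\psi(q_t/\theta_i)\big).$$

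*Proof sketch.* Appendix A gives the full proof, which has three steps.

1. Choosing $p_{t,i}\propto\eta_iw_{t,i}$ makes the total weight a supermartingale, although the learning rates differ.
2. A specialist with large regret in its awake rounds would, with high probability, acquire a large weight.
3. When a present specialist sleeps, either $q_t$ or $\psi(q_t/\theta_i)$ is at least a constant, and this pays for the round. ∎

### 3.2 Choosing the budgets

Fix $0<\alpha\le\alpha^\star$ and $L>0$, and let
$$n_0=K^\alpha L,\qquad R_g=n_0^\alpha\,T(g)^{1-\alpha},\qquad q_t=K^{-\alpha}\max_{h\in\mathcal G_t}\Big(\frac{n_0}{T(h)}\Big)^\alpha.\tag{1}$$
For each $g$ and $f\in\mathcal F(g)$, create a specialist that is present on the members of $g$, with prior $1/N$ and threshold $L/R_g$. The resulting algorithms use $O(N)$ memory and $O(N)$ time per round.

**Theorem 2.** *With $L=\log(2N/\delta)$, with probability at least $1-\delta$,*
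$$\mathrm{Reg}(g)\le40\,K^{\alpha^2}\,T(g)^{1-\alpha}\log^\alpha(2N/\delta)\qquad\text{for all }g\in\mathcal G.$$
*With $L=\log(2N)$,*
$$\mathbb E\Big[\max_g\frac{\mathrm{Reg}(g)_+}{T(g)^{1-\alpha}}\Big]\le52\,K^{\alpha^2}\log^\alpha(2N).$$

The rates in the introduction are the case $\alpha=\alpha^\star$.

*Proof.* Fix $g$. Charge each $t\in g$ to a group $h$ attaining the maximum in (1), and let $m_h\le T(h)$ be the number of rounds charged to $h$. Since $\sum_hm_h=T(g)$, concavity gives
$$\sum_{t\in g}q_t=\Big(\frac{n_0}K\Big)^\alpha\sum_h\frac{m_h}{T(h)^\alpha}\le\Big(\frac{n_0}K\Big)^\alpha\sum_hm_h^{1-\alpha}\le n_0^\alpha T(g)^{1-\alpha}=R_g.\tag{2}$$

Next we show that
$$\sum_{t\in g}\psi(q_tR_g/L)\le R_g.\tag{3}$$
Let $v=T(g)/n_0$, so that $R_g=T(g)v^{-\alpha}$. If $v\le1$, then (3) follows from $\psi\le1$. If $v>1$, every $t\in g$ has
$$q_tR_g/L\ge K^{-\alpha}v^{-\alpha}\cdot n_0v^{1-\alpha}/L=v^{1-2\alpha}.$$
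For apple tasting this is at least $1$, so every term in (3) vanishes. For pay-for-feedback every term is at most $v^{2\alpha-1}\le v^{-\alpha}$, because $\alpha\le1/3$.

Theorem 1 now shows that, with probability at least $1-\delta$,
$$\mathrm{Reg}(g)\le\big(32+8\log(2N/\delta)/L\big)R_g\qquad\text{for all }g.$$
This is the first claim. When $L=\log(2N)$, the algorithm does not depend on $\delta$. Integrating the tail then gives $\mathbb E\max_g\mathrm{Reg}(g)_+/R_g\le40+8/L\le52$. ∎

**Unknown group sizes.** Place the $j$-th member of a group in that group's epoch $r\ge1$ if $2^{r-1}\le j<2^r$. During this epoch, use $2^r$ in place of the group's size in (1). For each $f\in\mathcal F(g)$, use a fresh specialist with prior $1/(Nr(r+1))$ and threshold $L/R^{(r)}$, where $R^{(r)}=n_0^\alpha2^{r(1-\alpha)}$.

**Theorem 3.** *With $L=\log(2N/\delta)$, this algorithm needs neither $T$ nor the group sizes. With probability at least $1-\delta$, all groups satisfy*
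$$\mathrm{Reg}(g)=O\Big(K^{\alpha^2}L^\alpha T(g)^{1-\alpha}\Big(1+\frac{\log\log_2(4T(g))}L\Big)\Big).$$

*Proof.* Keep $R_g$ as in (1). In the charging argument, the $j$-th round charged to $h$ uses a size of at least $j$. Since $\sum_{j\le m}j^{-\alpha}\le2m^{1-\alpha}$, the bound in (2) becomes $2R_g$.

The proof of (3) bounds the $\psi$-terms of epoch $r$ by $R^{(r)}$. The epochs of $g$ have $r\le\log_2(2T(g))$, so the geometric sum $\sum_rR^{(r)}$ is at most $7R_g$. Finally, each specialist used by $g$ has $\log(2/(\pi_i\delta))\le L+2\log\log_2(4T(g))$. Summing Theorem 1 over the epochs proves the claim. ∎

## 4 Which guarantees can coexist

Now fix any membership sequence $\mathcal G_1,\dots,\mathcal G_T$, known to the learner, and a vector $R=(R_g)_{g\in\mathcal G}$ of positive targets.

**Definition.** The vector $R$ is *achievable* if some learner has $\mathbb E\,\mathrm{Reg}(g)\le R_g$ for every group and every adversary. It is *$L$-feasible* if there are $q_1,\dots,q_T\ge0$ with
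$$\sum_{t\in g}\Big(q_t+\psi\big(q_tR_g/L\big)\Big)\le R_g\qquad\text{for all }g\in\mathcal G.\tag{4}$$

In (4), a group pays for exploration on its members and also for the lack of it. The system is convex in $q$, and for apple tasting it is a linear program.

**Theorem 4.** *Suppose that every group has $M\ge2$ experts. In either model, and for every membership sequence:*

*(a) If $R$ is $\log(2N)$-feasible, the algorithm of Section 3.1 achieves $36R$.*

*(b) If any learner achieves $R$, then $5500R$ is $(\log M)$-feasible.*

*Proof of (a).* Use the budgets in (4), priors $1/N$ and thresholds $L/R_g$, where $L=\log(2N)$. By Theorem 1, $\mathrm{Reg}(g)\le(24+8\log(1/\delta)/L)R_g$ with probability at least $1-\delta$. Integrate the tail. ∎

*Proof sketch of (b).* Appendix B gives the full proof, which has three steps.

1. A learner who gathers much less than $\log M$ information in a null environment cannot find a planted good expert.
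2. For pay-for-feedback, her query probabilities under fair coin losses then satisfy (4).
3. For apple tasting, overlapping groups call for different biases on the same labels. A dual certificate of infeasibility tells us how to randomize among these biases in each round. ∎

**Remark (the two parts match).** If $R$ is $L$-feasible and $\kappa\ge1$, then $\kappa^{\alpha^\star}R$ is $\kappa L$-feasible. Indeed, multiply the budgets by $\kappa^{\alpha^\star}$. For apple tasting the argument of $\psi$ is unchanged, and for pay-for-feedback $\psi(\kappa^{-1/3}x)\le\kappa^{1/3}\psi(x)$. Our algorithm therefore matches any achievable vector, on every group, up to a factor $O((\log N/\log M)^{\alpha^\star})$. This is a universal constant when $M\ge K$.

**Remark (constant budgets).** For pay-for-feedback, $q_t=(L/T)^{1/3}$ makes the targets $2L^{1/3}T^{1/6}T(g)^{1/2}$ feasible. This recovers the second bound of [BL20] with a smaller logarithmic factor. For apple tasting, $q_t=\sqrt{L/T}$ makes the targets $\sqrt{LT}$ feasible.

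## 5 Impossibility of a better dependence on the number of groups

Consider $k=K-1$ disjoint groups of size $n$, together with their union. Give every group $M$ experts, so that $N=KM$.

**Theorem 5.** *There is a universal $c>0$ such that the following holds in either model, for all $K,M\ge2$ and $0<\alpha\le\alpha^\star$.*

*(a) Let $n=\lceil k^\alpha\log M\rceil$. If the targets $D\,T(g)^{1-\alpha}$ are achievable, then $D\ge cK^{\alpha^2}\log^\alpha M$. When $\alpha=\alpha^\star$, this also holds for every larger $n$.*

*(b) For a suitable $n$, every learner has an adversary against which*
$$\mathbb E\Big[\max_g\frac{\mathrm{Reg}(g)_+}{T(g)^{1-\alpha}}\Big]\ge cK^{\alpha^2}\log^\alpha N.$$

*Proof.* (a) Put $L=\log M$, $n_0=k^\alpha L$ and $D'=5500D$. It suffices to show $D'\ge n_0^\alpha/2$. By Theorem 4, the targets $\rho=D'n^{1-\alpha}$ for the small groups and $D'(kn)^{1-\alpha}$ for the union are $L$-feasible. If $\rho>n/2$, then $D'>n^\alpha/2$ and we are done.

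Otherwise, let $\bar q$ be the average budget. Summing (4) over the small groups and using convexity gives $\psi(\bar q\rho/L)\le\rho/n\le1/2$. Hence $\bar q\ge Ln/(2\rho^2)$ for pay-for-feedback, and $\bar q\ge L/(2\rho)$ for apple tasting. In both cases the constraint of the union gives
$$D'(kn)^{1-\alpha}\ge kn\bar q\ge\frac{kL}2\Big(\frac n\rho\Big)^{1/\alpha^\star-1}.$$
This rearranges to $D'\ge n^\alpha(n_0/(2n))^{\alpha^\star}$. The right side is at least $n_0^\alpha/2$ when $\alpha=\alpha^\star$, and also when $n=\lceil n_0\rceil\le2n_0$.

(b) Since $\log N\le2\max(\log M,\log K)$, part (a) suffices if $M\ge K$ or if $K$ is bounded by a constant. It remains to prove a bound of order $k^{\alpha^2}\log^\alpha k$ for large $k$. Take $n=\lceil k^\alpha\log k\rceil$. All limits below are as $k\to\infty$, uniformly in $\alpha$.

Use the zero-one loss, and fill every class with copies of both "always accept" and "always reject". Each small group is independently *planted* with probability $k^{-3/4}$. Labels in a planted group are independently positive with probability $3/4$. All other labels are negative.

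Call a round a *probe* if the learner accepts, queries or follows an accepting expert. Labels are revealed only in probes. Call a small group *quiet* if it has at most $s=(\log k)/10$ probes and no positive label of it is revealed. There are two cases.

*Fewer than $k/2$ groups are quiet.* By Markov's inequality, outside an event of probability $o(1)$ at most $k^{1/3}$ groups are planted. Every probe in an unplanted group costs $1$. The regret of the union against "always reject" is then at least
$$(k/2-k^{1/3})s-k^{1/3}n\ge(k\log k)/25\ge n^\alpha(kn)^{1-\alpha}/50,$$
where we used $n\le2k^\alpha\log k\le2\sqrt k\log k$.

*At least $k/2$ groups are quiet.* Condition on the learner's coins and observations. The groups remain independent, and by Bayes' rule each quiet group is planted with probability at least $k^{-3/4}4^{-s}\ge k^{-0.9}$.

In a planted quiet group, probes contribute nonnegative regret against "always accept". The other rounds, of which there are at least $0.9n$, contribute independent signs of mean $1/2$. By Chebyshev's inequality their sum is at least $n/4$ with probability at least $1/2$. So some small group has regret at least $n/4$, except with conditional probability at most $(1-k^{-0.9}/2)^{k/2}=o(1)$.

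Thus the maximum in (b) is at least $n^\alpha/50\ge k^{\alpha^2}(\log k)^\alpha/50$ with probability $1-o(1)$. ∎

**Discussion.** Part (b) matches Theorem 2 up to a universal constant for all $K$ and $M$. Part (a) shows that the factors $K^{1/9}$ and $K^{1/4}$ persist for arbitrarily large groups, so they cannot be moved into a lower-order term. The adversaries are oblivious, except that the apple tasting adversary of Theorem 4(b) adapts its predictions when $M>2$. In particular, both powers of $K$ are needed even with two experts per group and an oblivious adversary.

## 6 Conclusions

Under limited feedback, protecting $K$ overlapping groups costs a factor $K^{1/9}$ when labels are bought and $K^{1/4}$ when they are revealed by acceptance. Simple algorithms attain these factors, and the system (4) describes the other ways to divide the cost. One remaining question is the gap between $\log M$ and $\log N$ in Theorem 4 when the classes are small. Another is whether the same rates hold for classes accessed through an optimization oracle. We have not addressed the separate question in [BL20] about efficient incentive compatibility.

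## Appendix A. Proof of Theorem 1

Let $\lambda_i=\log(2/(\pi_i\delta))$. Let $\mathbb E_t$ denote expectation given the past and the adversary's choices in round $t$. Unless stated otherwise, sums over $t$ range over the rounds where $i$ is awake. Markov's inequality gives the following fact.

$(\ast)$ If an adapted sequence satisfies $\mathbb E_te^{X_t}\le1$ in these rounds, then $\sum_tX_t\le\lambda_i$ except with probability $\pi_i\delta/2$.

**Pay-for-feedback.** An awake specialist has $|\eta_ir_{t,i}/q_t|\le1/2$, so weights stay positive. By the definition of $p_t$, the sum of $\eta_iw_{t,i}r_{t,i}$ over awake specialists is zero. The total weight is therefore constant, and $w_{T+1,i}\le1$.

For $x\ge-1/2$ we have $1/(1+x)\le1-x+2x^2$. Hence
$$\mathbb E_t\frac{w_{t,i}}{w_{t+1,i}}\le1-\eta_ir_{t,i}+\frac{2\eta_i^2}{q_t}\le\exp\Big(-\eta_ir_{t,i}+\frac{2\eta_i^2}{q_t}\Big).$$
Applying $(\ast)$ to $X_t=\log(w_{t,i}/w_{t+1,i})+\eta_ir_{t,i}-2\eta_i^2/q_t$ gives
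$$\sum_t\Big(\eta_ir_{t,i}-\frac{2\eta_i^2}{q_t}\Big)\le\lambda_i+\log\frac1{\pi_i}\le2\lambda_i.$$

The loss $\hat\ell_t\in[0,1]$ has conditional mean at most $q_t+\sum_jp_{t,j}\ell_{t,j}$. Hoeffding's lemma and $(\ast)$ give
$$\sum_t\Big(\eta_i\Big(\hat\ell_t-q_t-\sum_jp_{t,j}\ell_{t,j}\Big)-\frac{\eta_i^2}8\Big)\le\lambda_i.$$
With probability at least $1-\delta$, both inequalities hold for all $i$. Add them and divide by $\eta_i$. In awake rounds $x=q_t/\theta_i\ge1$, so $\eta_i\le\eta_i/q_t=1/(2x)\le\psi(x)$. We obtain
$$\sum_t(\hat\ell_t-\ell_{t,i})\le\frac{6\lambda_i}{\theta_i}+\sum_t\big(q_t+3\psi(q_t/\theta_i)\big).$$

If $i$ is present but asleep, then $q_t>1$ or $q_t/\theta_i<1$. The regret of that round is at most $1\le q_t+2\psi(q_t/\theta_i)$. Adding these rounds proves the bound.

**Apple tasting.** Consider a round with an awake specialist. Let $u_{t,i}=b_t(a_t)-\tilde b_{t,i}-8q_t\le1$ and $W_t=\sum_{i\text{ awake}}\eta_iw_{t,i}$. Since $e^x\le1+x+x^2$ for $x\le1$, and $\eta_i\le q_t$,
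$$\sum_i(w_{t+1,i}-w_{t,i})\le W_t\sum_ip_{t,i}\big(u_{t,i}+q_tu_{t,i}^2\big).$$
The first moment satisfies
$$\mathbb E_t\sum_ip_{t,i}u_{t,i}=\sum_{a\in\{0,1\}}\frac{P_t(a)b_t(a)\,q_t}{P_t(a)+q_t}-8q_t\le-6q_t.$$
Since $|b_t(a_t)-8q_t|\le1$, the second moment satisfies
$$\mathbb E_t\sum_ip_{t,i}u_{t,i}^2\le2+2\sum_{a\in\{0,1\}}\frac{P_t(a)^2b_t(a)^2}{(P_t(a)+q_t)^2}\le6.$$
The total weight is thus a supermartingale. Except with probability $\delta/2$, its final value is at most $2/\delta$. In that case $\eta_i\sum_tu_{t,i}\le\lambda_i$ for all $i$.

Next we control the estimates, following [Neu15]. For an awake $i$, write $b=b_t(\hat y_{t,i})$, $P=P_t(\hat y_{t,i})>0$ and $v=\eta_ib/(P+q_t)$. Since $\eta_ib\le q_t$, we have $e^v\le1/(1-v)\le1+\eta_ib/P$. Therefore
$$\mathbb E_te^{\eta_i\tilde b_{t,i}}=1-P+Pe^v\le1+\eta_ib\le e^{\eta_ib}.$$
By $(\ast)$, except with probability $\delta/2$, all $i$ satisfy $\eta_i\sum_t(\tilde b_{t,i}-b_t(\hat y_{t,i}))\le\lambda_i$.

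Add the two bounds and use $\hat\ell_t-\ell_{t,i}=2(b_t(a_t)-b_t(\hat y_{t,i}))$. This gives
$$\sum_t(\hat\ell_t-\ell_{t,i})\le\frac{8\lambda_i}{\theta_i}+16\sum_tq_t.$$
If $i$ is present but asleep, then $q_t>1/8$ or $q_t/\theta_i<1/2$. The regret of that round is at most $1\le8q_t+2\psi(q_t/\theta_i)$. Adding these rounds completes the proof. ∎

## Appendix B. Proof of Theorem 4(b)

Fix a learner that achieves $R$. Put $L=\log M$, $C=5500$ and $\rho_g=CR_g$. Let $\mathcal H_t$ be the observed history through round $t$, including the learner's coins. Let $\mathcal H_t^-$ be the history after her action in round $t$ but before its feedback.

### B.1 A detection lemma

The following is a sequential form of the classical second-moment method for detecting a planted signal.

**Lemma 6.** *For $j=1,\dots,M$, let $\Lambda_{t,j}=\prod_{s\le t}(1+\xi_{s,j})$, where $\xi_{t,j}\ge-1$ is bounded and $\mathcal H_t$-measurable. Suppose that, given $\mathcal H_t^-$, every $\xi_{t,j}$ has mean zero and the same second moment $\iota_t$, and that*
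$$\mathbb E\Big[\Big(\sum_j\Lambda_{t-1,j}\xi_{t,j}\Big)^2\,\Big|\,\mathcal H_t^-\Big]\le\iota_t\sum_j\Lambda_{t-1,j}^2.\tag{5}$$
*Let $U_t=\frac1M\big(\sum_j\Lambda_{t,j}-\max_j\Lambda_{t,j}\big)$. If $\mathbb E\sum_{t\le T}\iota_t\le L/500$, then $\mathbb EU_t\ge1/5$ for all $0\le t\le T$.*

*Proof.* Let $B=\log(1+M/100)$, which is at least $L/100$ by concavity. Define
$$\chi_t=\mathbf 1\Big\{\sum_{s\le t}\iota_s\le B\Big\},\qquad\Lambda'_{t,j}=\prod_{s\le t}(1+\chi_s\xi_{s,j}).$$
The variable $\chi_t$ is $\mathcal H_t^-$-measurable, so each $\Lambda'_{t,j}$ is a martingale of mean one. By Markov's inequality, $\chi_T=1$ with probability at least $4/5$, and then $\Lambda'=\Lambda$.

The process $(\Lambda'_{t,j})^2\exp(-\sum_{s\le t}\chi_s\iota_s)$ is a supermartingale, and $\sum_s\chi_s\iota_s\le B$. Hence $\mathrm{Var}(\Lambda'_{t,j})\le e^B-1=M/100$.

When $\chi_s=1$ we have $\Lambda'_{s-1,j}=\Lambda_{s-1,j}$. So (5) and the orthogonality of martingale increments give
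$$\mathrm{Var}\Big(\sum_j\Lambda'_{t,j}\Big)\le\sum_{s\le t}\mathbb E\Big[\chi_s\iota_s\sum_j(\Lambda'_{s-1,j})^2\Big]=\sum_j\mathrm{Var}(\Lambda'_{t,j})\le\frac{M^2}{100}.$$
By Cauchy–Schwarz, both $A_1=|\sum_j\Lambda'_{t,j}-M|$ and $A_2=\max_j|\Lambda'_{t,j}-1|$ have mean at most $M/10$. We always have $U_t\ge0$, and when $\chi_T=1$ we have $MU_t\ge M-1-A_1-A_2$. Therefore $\mathbb EU_t\ge\frac45\cdot\frac12-\frac2{10}=\frac15$. ∎

### B.2 Pay-for-feedback

Give the $j$-th expert of every group the same loss $\ell_{t,j}$, and identify these experts. Under the null law $\mathbb P_0$, the losses $\ell_{t,j}$ are independent fair bits. Let $Q_t$ indicate a query, and put $q_t=\mathbb E_0Q_t$. The expected excess loss in round $t$ against any expert is $q_t/2$, so
$$\sum_{t\in g}q_t\le2R_g\qquad\text{for all }g.\tag{6}$$

Fix $g$ and numbers $\Delta_t\in[0,1]$ that vanish outside $g$. We claim that
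$$\sum_tq_t\Delta_t^2\le L/500\quad\Longrightarrow\quad\sum_t\Delta_t\le10R_g.\tag{7}$$
Let $\mathbb P_j$ differ from $\mathbb P_0$ only in that $\ell_{t,j}$ has mean $(1-\Delta_t)/2$. Its likelihood ratio on $\mathcal H_t$ is $\Lambda_{t,j}$, with $\xi_{t,j}=Q_t\Delta_t(1-2\ell_{t,j})$. Under $\mathbb P_0$ these increments are conditionally centered and orthogonal across $j$, with $\iota_t=Q_t\Delta_t^2$. So Lemma 6 applies under the hypothesis of (7).

Under $\mathbb P_j$, following $j$ has zero excess loss against $j$. Every other action, including a query, has expected excess loss at least $\Delta_t/2$. The learner follows at most one expert, so averaging over $j$ gives
$$R_g\ge\sum_t\frac{\Delta_t}2\,\mathbb E_0\Big[\frac1M\sum_j\Lambda_{t-1,j}\mathbf 1\{j\text{ is not followed in round }t\}\Big]\ge\sum_t\frac{\Delta_t}2\,\mathbb E_0U_{t-1}\ge\sum_t\frac{\Delta_t}{10}.$$
This proves (7).

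Suppose now that $\sum_{t\in g}\psi(q_t\rho_g/L)>11R_g$. Choose $0\le\Delta_t\le\psi(q_t\rho_g/L)$ on $g$ with $\sum_t\Delta_t=11R_g$. Since $x\psi(x)\le1$, we have $q_t\Delta_t\le L/\rho_g$. Thus $\sum_tq_t\Delta_t^2\le11L/C=L/500$, which contradicts (7).

Together with (6), this gives $\sum_{t\in g}(q_t+\psi(q_t\rho_g/L))\le13R_g\le\rho_g$ for every $g$. So $\rho$ is $L$-feasible. ∎

### B.3 Apple tasting

Suppose that $\rho$ is not $L$-feasible.

**A dual certificate.** The system
$$q_t,s_{t,g}\ge0,\qquad s_{t,g}+q_t\rho_g/L\ge1\quad(t\in g),\qquad\sum_{t\in g}(q_t+s_{t,g})\le\rho_g$$
has no solution. By Farkas' lemma there are $\mu_g\ge0$ and $\nu_{t,g}\in[0,\mu_g]$, for $t\in g$, such that
$$\frac1L\sum_{g\in\mathcal G_t}\nu_{t,g}\rho_g\le c_t\quad\text{for all }t,\qquad\sum_g\nu_g>\sum_g\mu_g\rho_g.\tag{8}$$
Here $c_t=\sum_{g\in\mathcal G_t}\mu_g$ and $\nu_g=\sum_{t\in g}\nu_{t,g}$. Call $g$ *tested* if $\nu_g>\mu_g\rho_g/2$. By (8),
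$$\sum_{g\text{ tested}}\nu_g>\frac C2\sum_g\mu_gR_g.\tag{9}$$

For tested $g$ and $t\in g$ with $\nu_{t,g}>0$, let $d_{t,g}$ be $20R_g\nu_{t,g}/\nu_g$ rounded down to an integer power of two. In all other cases set $d_{t,g}=0$. Every tested group then satisfies
$$\sum_td_{t,g}>10R_g,\qquad d_{t,g}\le40/C\le1/16.\tag{10}$$

**The null environment.** For each distinct positive value $d$ among $(d_{t,g})_g$, put
$$z_{t,d}=4d+\frac1{2Lc_t}\sum_{g:\,d_{t,g}=d}\nu_{t,g}\rho_g.\tag{11}$$
Whenever such a value exists, $c_t>0$. The distinct values are powers of two bounded by $1/16$, so they sum to at most $1/8$. With (8), this gives $\sum_dz_{t,d}\le1$.

Independently in each round, draw a *level*. It equals $d$ with probability $z_{t,d}$ and equals $0$ with the remaining probability. We include the level in $\mathcal H_t^-$. At level $d>0$, set $\varepsilon_t=d/z_{t,d}\le1/4$ and call the groups with $d_{t,g}=d$ *active*. At level $0$, set $\varepsilon_t=0$ and let no group be active.

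Encode the label by $Y_t=\ell_t(1)-\ell_t(0)\in\{-1,1\}$. Under $\mathbb P_0$, its conditional mean is $\varepsilon_t$.

**Predictions and alternatives.** In each round, group $g$ has signs $\sigma^g_{t,1},\dots,\sigma^g_{t,M}\in\{-1,1\}$, which are functions of $\mathcal H_{t-1}$. Its $j$-th expert accepts exactly when $g$ is active and $\sigma^g_{t,j}=1$.

The alternative $\mathbb P_{g,j}$ uses the same rules for levels and predictions. It differs only in that $Y_t$ has conditional mean $\varepsilon_t(1-2\sigma^g_{t,j})\in[-1/4,3/4]$ when $g$ is active. Its likelihood ratio on $\mathcal H_t$ is $\Lambda^g_{t,j}=\prod_{s\le t}(1+\xi^g_{s,j})$, where
$$\xi^g_{t,j}=-a_t\mathbf 1\{g\text{ active}\}\,\sigma^g_{t,j}\,\frac{2\varepsilon_tY_t}{1+\varepsilon_tY_t}.$$

We choose the signs recursively so that $\sigma^g_{t,M}=-1$ and
$$\Big|\sum_j\sigma^g_{t,j}\Lambda^g_{t-1,j}\Big|\le\max_j\Lambda^g_{t-1,j}.\tag{12}$$
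To do so, give each term in turn the sign opposite to the running sum, and then reverse all signs if necessary. For $M=2$, the fixed signs $(1,-1)$ suffice.

Under $\mathbb P_0$ and given $\mathcal H_t^-$, each $\xi^g_{t,j}$ has mean zero and second moment
$$\iota^g_t=a_t\mathbf 1\{g\text{ active}\}\frac{4\varepsilon_t^2}{1-\varepsilon_t^2}\le5a_t\varepsilon_t^2\,\mathbf 1\{g\text{ active}\}.$$
Condition (5) follows from (12).

**Every tested group forces exploration.** Let $e_{t,d}=\mathbb E_0[a_t\varepsilon_t\mid\text{level }d]$, with $e_{t,0}=0$. Since $z_{t,d}\varepsilon_t=d$ at level $d$, we have $\mathbb E_0\iota^g_t\le5d_{t,g}e_{t,d_{t,g}}$. We claim that every tested $g$ satisfies
$$\sum_td_{t,g}\,e_{t,d_{t,g}}>L/2500.\tag{13}$$

Suppose not, so that Lemma 6 applies to $\Lambda^g$. Consider the conditional expected excess loss against expert $j$ of $g$ under $\mathbb P_{g,j}$.

- If $g$ is inactive, it is $a_t\varepsilon_t\ge0$.
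- If $g$ is active and the expert accepts, it is $(1-a_t)\varepsilon_t$.
- If $g$ is active and the expert rejects, it is $3a_t\varepsilon_t$.

In active rounds it is therefore at least $\varepsilon_t\mathbf 1\{a_t\ne\hat y_{t,j}\}$. By (12), whichever action is taken in an active round, the experts that disagree with it have total $\Lambda^g_{t-1}$-weight at least $MU_{t-1}/2$. The level is independent of $\mathcal H_{t-1}$, so averaging over $j$ gives
$$R_g\ge\sum_t\mathbb E_0\Big[\mathbf 1\{g\text{ active}\}\,\varepsilon_t\,\frac{U_{t-1}}2\Big]=\sum_t\frac{d_{t,g}}2\,\mathbb E_0U_{t-1}\ge\sum_t\frac{d_{t,g}}{10}.$$
This contradicts (10) and proves (13).

**The groups cannot pay for this exploration.** The last expert of every group always rejects. The guarantee under $\mathbb P_0$ thus implies $\sum_{t\in g}\sum_dz_{t,d}e_{t,d}\le R_g$ for every $g$. Multiply by $\mu_g$ and sum over the groups. Then apply (11), the inequality $R_g\nu_{t,g}\ge\nu_gd_{t,g}/20$, (13) and (9), in that order:
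$$\begin{aligned}
\sum_g\mu_gR_g&\ge\sum_tc_t\sum_dz_{t,d}e_{t,d}\ge\frac C{2L}\sum_{g\text{ tested}}\sum_{t\in g}R_g\nu_{t,g}\,e_{t,d_{t,g}}\\
&\ge\frac C{40L}\sum_{g\text{ tested}}\nu_g\sum_td_{t,g}\,e_{t,d_{t,g}}\ge\frac C{10^5}\sum_{g\text{ tested}}\nu_g>\frac{C^2}{2\cdot10^5}\sum_g\mu_gR_g.
\end{aligned}$$
Since $C^2>2\cdot10^5$, this is impossible. Hence $\rho$ is $L$-feasible. ∎
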